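# THE ITERATION COMPLEXITY OF MM ALGORITHMS FOR NONCONCAVE PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Penalized likelihood estimates for SCAD and related penalties can be computed by the minorize–maximize (MM) algorithm of Hunter and Li, which perturbs the penalty by a small amount $\varepsilon$ and solves a sequence of ridge-type problems. General MM theory shows that this algorithm brings the penalized score below a tolerance $\tau$ within $O(\varepsilon^{-1}\tau^{-2})$ iterations. This article shows that the exact worst-case order is
$$\tau^{-4}\log^2(1+\tau\varepsilon^{-1/3}).$$
The upper bound has no explicit dependence on the number of covariates, and it extends to Newton–Raphson and scoring implementations with possibly nonconcave log-likelihoods. The matching lower bound holds for the SCAD, minimax concave and hard thresholding penalties, in a fixed dimension, with a strongly concave log-likelihood and with the maximum likelihood estimate as initial value. For a fixed tolerance, the worst-case cost of the perturbation is therefore of order $\log^2(1/\varepsilon)$ rather than $1/\varepsilon$. For the choice of $\varepsilon$ recommended by Hunter and Li, the worst-case number of iterations is of order $\tau^{-8/3}$.

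*AMS subject classifications.* 62J12, 65K05, 90C26, 90C60.

*Key words and phrases.* Iteration complexity, iteratively reweighted least squares, local quadratic approximation, MM algorithm, penalized likelihood, SCAD.

**1. Introduction.** Hunter and Li [8] show that the local quadratic approximation of Fan and Li [7] is an MM algorithm, and they modify it by adding a constant $\varepsilon>0$ to the denominators of its ridge weights. Their main convergence result [8, Proposition 3.3] says that, under a strict ascent condition, any limit point at which the algorithm map is continuous is stationary for the perturbed penalized likelihood. It does not say how long the algorithm runs before its stopping rule is met, or how this time depends on $\varepsilon$. The dependence matters because $\varepsilon$ is very small in practice and the ridge weights can be of order $1/\varepsilon$.

Later work has strengthened the theory in several ways. Zou and Li [19] and Schifano, Strawderman and Wells [14] avoid the perturbation by using nonsmooth surrogates. The Kurdyka–Łojasiewicz inequality gives convergence of the entire sequence for many MM and reweighting methods [2, 4, 13], with asymptotic rates that depend on the particular objective. For convex problems, Mairal [12] and Beck [3] prove nonasymptotic rates. For noiseless sparse or low-rank recovery under a null space property, reweighted least squares converges linearly [6, 9, 10]. For a general nonconcave penalized likelihood, the best uniform bound we know of is that of Lange, Won, Landeros and Zhou [11, Proposition 2.8]. It is proportional to the curvature of the surrogates, and here it gives $O(\varepsilon^{-1}\tau^{-2})$ iterations for a score tolerance $\tau$.

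In this article we show that the correct order is
$$\Psi(\tau,\varepsilon)=\tau^{-4}\log^2(1+\tau\varepsilon^{-1/3}), \tag{1.1}$$
simultaneously in both parameters. This is of order $\varepsilon^{-2/3}\tau^{-2}$ when $\varepsilon\ge\tau^3$, and of order $\tau^{-4}\log^2(2\tau^3/\varepsilon)$ when $\varepsilon\le\tau^3$. Our upper bound counts every iterate that violates the stopping rule, so it also yields stationarity of limit points without continuity of the algorithm map.

The proofs draw on some familiar ideas. The multiplicative character of reweighting is exploited, for example, by Straszak and Vishnoi [15]. Cartis, Gould and Toint [5] obtain lower bounds by prescribing the iterates and then interpolating an objective; we do this with the interpolation theorem of Taylor, Hendrickx and Glineur [16]. Our slow trajectory is a smooth version of the snowflake curves of Assouad [1], used in the spirit of Whitney's example [17].

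Section 2 describes the algorithms. Section 3 states the upper and lower bounds, Section 4 applies them to some standard models, and Section 5 discusses their scope. Proofs of the propositions are collected in the Appendix.

**2. Penalized likelihood and the perturbed MM algorithm.** Let $\ell$ be a continuously differentiable log-likelihood on $R^d$ based on $n$ observations, and let
$$Q(\boldsymbol\beta)=\ell(\boldsymbol\beta)-n\sum_{j=1}^d p(|\beta_j|).$$
As in [8], the penalty $p$ is continuous, nondecreasing and concave on $[0,\infty)$. We take $p(0)=0$, write $p'$ for the right derivative and assume that $\lambda=p'(0)$ is positive and finite. For $\varepsilon>0$ define
$$E(t)=\frac{p'(|t|)}{\varepsilon+|t|},\qquad h(t)=\int_0^{|t|}sE(s)\,ds .$$
Then $h$ is the perturbed penalty of [8, (3.6)], and $Q_\varepsilon=\ell-n\sum_jh(\beta_j)$ is the perturbed penalized likelihood.

We change sign and divide by $n$. Put $f=-\ell/n$, $F=-Q_\varepsilon/n$ and
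$$\mathbf u(\boldsymbol\beta)=-\nabla f(\boldsymbol\beta),\qquad g_j(\boldsymbol\beta)=E(\beta_j)\beta_j-u_j(\boldsymbol\beta).$$
Thus $\mathbf g=\nabla F$ when $p'$ is continuous. We assume that $f$ is bounded below. Since $0\le h(t)\le p(|t|)$, the initial gap satisfies
$$\Delta\equiv F(\boldsymbol\beta^{(0)})-\inf F\le f(\boldsymbol\beta^{(0)})-\inf f+\sum_jp(|\beta_j^{(0)}|), \tag{2.1}$$
and the right-hand side does not involve $\varepsilon$.

Given $\boldsymbol\beta^{(k)}$, let $\mathbf E_k=\operatorname{diag}\{E(\beta_j^{(k)})\}$ and
$$S_k(\boldsymbol\beta)=f(\boldsymbol\beta)+\sum_j\Big[h(\beta_j^{(k)})+\tfrac12E(\beta_j^{(k)})\{\beta_j^2-(\beta_j^{(k)})^2\}\Big].$$
Because $E$ is nonincreasing on $[0,\infty)$,
$$S_k(\boldsymbol\beta)-F(\boldsymbol\beta)=\sum_j\int_{|\beta_j|}^{|\beta_j^{(k)}|}s\{E(s)-E(\beta_j^{(k)})\}\,ds \tag{2.2}$$
is a sum of nonnegative terms. This is the majorization property of [8]. The *exact MM algorithm* takes $\boldsymbol\beta^{(k+1)}$ to be a minimizer of $S_k$.

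Hunter and Li start at the maximum likelihood estimate. Their stopping rule and their choice of $\varepsilon$ [8, Section 3.3] are
$$\|\mathbf g(\boldsymbol\beta^{(k)})\|_\infty<\tau \tag{2.3}$$
and
$$\varepsilon=\frac{\tau}{\lambda}\min\{|\beta_j^{(0)}|:\beta_j^{(0)}\ne0\}, \tag{2.4}$$
where our $\tau$ is their tolerance divided by $2n$.

To treat exact and inexact minimization together, write $\mathbf u^{(k)}=\mathbf u(\boldsymbol\beta^{(k)})$ and $\mathbf s^{(k)}=\boldsymbol\beta^{(k+1)}-\boldsymbol\beta^{(k)}$. Let $L>0$ and $0<\eta\le1$. We call the sequence $(L,\eta)$-*admissible* if there are $\alpha_k\in[\eta,1]$ and $\mathbf v^{(k)}\in R^d$ such that, for all $k\ge0$,
$$\mathbf E_k\mathbf s^{(k)}=\alpha_k(\mathbf v^{(k)}-\mathbf E_k\boldsymbol\beta^{(k)}) \tag{2.5}$$
and
$$S_k(\boldsymbol\beta^{(k)})-S_k(\boldsymbol\beta^{(k+1)})\ge\eta\Big\{\frac{\|\mathbf v^{(k)}-\mathbf u^{(k)}\|^2+\|\mathbf v^{(k)}-\mathbf u^{(k+1)}\|^2}{L}+\mathbf s^{(k)T}\mathbf E_k\mathbf s^{(k)}\Big\}. \tag{2.6}$$
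Here $\|\cdot\|$ is the Euclidean norm. Admissibility is preserved when $L$ is increased.

PROPOSITION 2.1. (a) *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, every sequence generated by the exact MM algorithm is $(L,1/2)$-admissible.*

(b) *Let $\mathbf H_k$ be symmetric with eigenvalues in $[\sigma,L]$, where $\sigma>0$, and put*
$$\boldsymbol\delta^{(k)}=-(\mathbf H_k+\mathbf E_k)^{-1}\mathbf g(\boldsymbol\beta^{(k)}).$$
*Let $\boldsymbol\beta^{(k+1)}=\boldsymbol\beta^{(k)}+\alpha_k\boldsymbol\delta^{(k)}$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\ldots$ for which*
$$S_k(\boldsymbol\beta^{(k)})-S_k(\boldsymbol\beta^{(k+1)})\ge\tfrac14\alpha_k\,\boldsymbol\delta^{(k)T}(\mathbf H_k+\mathbf E_k)\boldsymbol\delta^{(k)}. \tag{2.7}$$
*If $\nabla f$ is $L$-Lipschitz on each segment $[\boldsymbol\beta^{(k)},\boldsymbol\beta^{(k)}+\boldsymbol\delta^{(k)}]$, the sequence is $(L,\sigma^2/(48L^2))$-admissible. Convexity of $f$ is not required.*

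With $\mathbf H_k$ equal to the observed or expected information per observation, part (b) is the Newton–Raphson or scoring algorithm of [8, Section 3.4]. The one difference is that step-halving uses the Armijo test (2.7) instead of accepting any improvement.

**3. The number of MM iterations.** Our object of study is
$$N(\tau)=\#\{k\ge0:\|\mathbf g(\boldsymbol\beta^{(k)})\|_\infty\ge\tau\}.$$
The stopping rule (2.3) is met after at most $N(\tau)$ iterations.

3.1. *Upper bounds.* The surrogates can have curvature $L+\lambda/\varepsilon$, so the result of [11] bounds the stopping time of the exact algorithm by $2(L+\lambda/\varepsilon)\Delta/\tau^2$. That argument considers one iteration at a time, and a coefficient of size $\varepsilon$ contributes very little to the progress of a single iteration.

Over many iterations more is true. A small coefficient whose score stays large must grow or shrink geometrically, which it cannot do for long. It can change course only if the likelihood score changes, and by (2.6) such a change forces progress. This leads to the following bound.

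PROPOSITION 3.1. *Let the sequence be $(L,\eta)$-admissible, and suppose that $p'$ is $L$-Lipschitz on $[0,\lambda/L]$. For $0<\tau\le\lambda$ and $0<\varepsilon\le\lambda/L$,*
$$N(\tau)\le C\Big(1+\frac{L\Delta}{\lambda^2}\Big)\,\Psi\Big(\frac\tau\lambda,\frac{L\varepsilon}\lambda\Big), \tag{3.1}$$
*where $\Psi$ is given by* (1.1) *and $C$ depends only on $\eta$.*

The condition on $p$ holds, after increasing $L$ if necessary, whenever $p'$ is Lipschitz near the origin. This includes LASSO, SCAD, hard thresholding and the minimax concave penalty (MCP) of Zhang [18]. Without the condition, the dependence on $\varepsilon$ is still logarithmic.

PROPOSITION 3.2. *Let $p$ be any penalty of Section 2, and let the sequence be $(L,\eta)$-admissible. For $0<\tau\le\lambda$ and $0<\varepsilon\le\lambda/L$,*
$$N(\tau)\le C(1+\Delta)\log^2\frac{2\lambda}{L\varepsilon},$$
*where $C$ depends only on $p$, $L$, $\eta$ and $\tau$.*

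These bounds also give information about the unperturbed likelihood equations.

COROLLARY 3.1. *Under the conditions of Proposition 3.2, $\mathbf g(\boldsymbol\beta^{(k)})\to\mathbf 0$. If $p'$ is continuous, every limit point is stationary for $Q_\varepsilon$. Moreover, all but at most $N(\tau)$ iterates satisfy*
$$\|\mathbf u^{(k)}\|_\infty<\lambda+\tau \tag{3.2}$$
*and*
$$\big|u_j^{(k)}-p'(|\beta_j^{(k)}|)\operatorname{sgn}\beta_j^{(k)}\big|<2\tau\qquad\text{whenever }|\beta_j^{(k)}|\ge\lambda\varepsilon/\tau .$$

The first two assertions hold because $N(\tau)$ is finite for every $\tau$. The others follow from $|tE(t)|\le\lambda$ and $|tE(t)-p'(|t|)\operatorname{sgn}t|\le\lambda\varepsilon/|t|$.

3.2. *A matching lower bound.* Consider penalties for which $p'$ is Lipschitz on $[0,\infty)$ and
$$p'(t)=\mu(a-t)_+\qquad\text{for }t\ge b, \tag{3.3}$$
where $\mu>0$ and $0<b<a$. SCAD, MCP and hard thresholding have this form for all values of their tuning parameters.

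PROPOSITION 3.3. *For each such penalty there are positive constants $c$, $C$ and $b_1$ with the following property. Whenever $0<\tau\le c$ and $0<\varepsilon\le c$, there is a $c$-strongly convex function $f$ on $R^{23}$, with $C$-Lipschitz gradient, for which the exact MM algorithm started at the minimizer $\boldsymbol\beta^{(0)}$ of $f$ satisfies:*

(a) *$\Delta\le C$ and $\min_j|\beta_j^{(0)}|=b_1$.*

(b) *$\|\mathbf g(\boldsymbol\beta^{(k)})\|_\infty\ge\tau$ for all $0\le k\le c\Psi(\tau,\varepsilon)$.*

(c) *If $\varepsilon\le c\tau^3$, then $\|\mathbf u^{(k)}\|_\infty\ge\lambda+\tau$ for all $2\le k\le c\Psi(\tau,\varepsilon)$.*

Thus (3.1) has the right order for all small $\tau$ and $\varepsilon$, even as a bound on the first time that (2.3) holds. Part (c) shows that the squared logarithm is not an artifact of the stopping rule. Every local maximizer of $Q$ satisfies $\|\mathbf u\|_\infty\le\lambda$, and the iterates violate even the relaxed condition (3.2) for this long.

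3.3. *The recommended perturbation.* Under (2.4), $\varepsilon$ is proportional to $\tau$. Then $\tau\varepsilon^{-1/3}\to0$ as $\tau\to0$, and $\Psi(\tau,\varepsilon)$ is of order $\tau^{-8/3}$. Since $b_1$ does not depend on $\tau$ or $\varepsilon$, we may apply Proposition 3.3 with $\varepsilon=b_1\tau/\lambda$, which is exactly (2.4).

COROLLARY 3.2. *Under the conditions of Proposition 3.1, with $\varepsilon$ given by* (2.4), *the algorithm stops within $O(\tau^{-8/3})$ iterations. The constant depends only on $\lambda$, $L$, $\eta$, a bound on $\Delta$ and the smallest nonzero $|\beta_j^{(0)}|$. For SCAD, MCP and hard thresholding, this order is attained in the worst case by the exact MM algorithm started at the maximum likelihood estimate.*

The bound of [11] for the same procedure is $O(\tau^{-3})$.

**4. Examples.** Let $\mathbf X$ be the design matrix, with rows $\mathbf x_i^T$, and let $\kappa_-$ and $\kappa_+$ be the extreme eigenvalues of $\mathbf X^T\mathbf X/n$. In each example the constants $L$ and $\eta$ are free of $\varepsilon$.

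EXAMPLE 1 (*Linear regression*). With $f=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2/(2n)$, the exact algorithm is iterated ridge regression. Proposition 2.1(a) applies with $L=\kappa_+$. No rank condition is needed, so $d$ may exceed $n$.

EXAMPLE 2 (*Logistic and Cox regression*). In both models $f$ is convex and nonnegative. For logistic regression we may take $L=\kappa_+/4$. For the Cox partial likelihood, $n\nabla^2f$ is a sum of at most $n$ weighted covariance matrices of the covariates, so we may take $L=\max_i\|\mathbf x_i\|^2$. Proposition 2.1(a) applies whenever the surrogates have minimizers. Part (b) always applies with $\mathbf H_k=\nabla^2f(\boldsymbol\beta^{(k)})+\sigma\mathbf I$ and with $L+\sigma$ in place of $L$.

EXAMPLE 3 (*Poisson regression*). Suppose that $\mathbf X$ has full column rank and the maximum likelihood estimate exists. By descent, the iterates lie in the compact set $\{f\le f(\boldsymbol\beta^{(0)})+\sum_jp(|\beta_j^{(0)}|)\}$. On this set the eigenvalues of $\nabla^2f$ are at least some $\sigma>0$. The Newton–Raphson directions have length at most $(\|\mathbf u^{(k)}\|+\lambda\sqrt d)/\sigma$, so all trial points lie in a fixed ball and Proposition 2.1(b) applies.

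EXAMPLE 4 (*Cauchy errors*). The function $f=n^{-1}\sum_i\log\{1+(y_i-\mathbf x_i^T\boldsymbol\beta)^2\}$ is not convex. Scoring uses $\mathbf H_k=\mathbf X^T\mathbf X/(2n)$. For a full-rank design, Proposition 2.1(b) applies with $\sigma=\kappa_-/2$ and $L=2\kappa_+$.

**5. Discussion.** The worst-case price of the perturbation changes form at $\varepsilon\approx\tau^3$. Above this level, reducing $\varepsilon$ increases the number of iterations like $\varepsilon^{-2/3}$. Below it, the increase is only polylogarithmic, but it is unbounded.

These results count iterations in exact arithmetic and concern approximate stationarity, not global maximization. The lower bound applies to this algorithm and not to other methods for the same problem. As is usual for worst-case bounds, the log-likelihood in Proposition 3.3 depends on $\tau$ and $\varepsilon$, although its dimension and curvature bounds do not. It is obtained by interpolation, and we have not determined whether the order (1.1) is also attained within the narrower class of least squares problems.

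## APPENDIX

PROOF OF PROPOSITION 2.1. For (a), take $\alpha_k=1$ and $\mathbf v^{(k)}=\mathbf u^{(k+1)}$. The equation $\nabla S_k(\boldsymbol\beta^{(k+1)})=\mathbf 0$ is (2.5). It also shows that the left side of (2.6) equals
$$\{f(\boldsymbol\beta^{(k)})-f(\boldsymbol\beta^{(k+1)})+\nabla f(\boldsymbol\beta^{(k+1)})^T\mathbf s^{(k)}\}+\tfrac12\mathbf s^{(k)T}\mathbf E_k\mathbf s^{(k)}.$$
By the standard inequality for smooth convex functions, recalled in (A.7) below, the term in braces is at least $\|\mathbf u^{(k+1)}-\mathbf u^{(k)}\|^2/(2L)$.

For (b), write $\boldsymbol\delta=\boldsymbol\delta^{(k)}$ and $J=\boldsymbol\delta^T(\mathbf H_k+\mathbf E_k)\boldsymbol\delta$. For $0\le\alpha\le1$,
$$S_k(\boldsymbol\beta^{(k)}+\alpha\boldsymbol\delta)\le S_k(\boldsymbol\beta^{(k)})-\alpha J+\frac{\alpha^2L}{2\sigma}J .$$
Hence $\alpha_k\ge\sigma/(2L)$, and $S_k$ decreases by at least $\sigma J/(8L)$. The vector $\mathbf v^{(k)}=\mathbf u^{(k)}-\mathbf H_k\boldsymbol\delta$ satisfies (2.5). Also
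$$\|\mathbf v^{(k)}-\mathbf u^{(k)}\|^2\le LJ,\qquad\|\mathbf u^{(k+1)}-\mathbf u^{(k)}\|^2\le L^2J/\sigma,\qquad\mathbf s^{(k)T}\mathbf E_k\mathbf s^{(k)}\le J .$$
The braces in (2.6) are therefore at most $6LJ/\sigma$, which proves the claim. □

*Preliminaries for the upper bounds.* Multiply $\boldsymbol\beta$ and $\varepsilon$ by $L/\lambda$, multiply objective values by $L/\lambda^2$, and divide $\mathbf u$, $\mathbf v$, $\mathbf g$ and $\tau$ by $\lambda$. This reduces Propositions 3.1 and 3.2 to the case
$$\lambda=L=1,\qquad 0<\tau\le1,\qquad0<\varepsilon\le1 .$$
Unless stated otherwise, $C$ denotes a constant depending only on $\eta$.

For a coordinate $j$, which we suppress, write $x_k=\beta_j^{(k)}$, $u_k=u_j^{(k)}$ and $v_k=v_j^{(k)}$. Put
$$w_k=\varepsilon+|x_k|,\qquad q_k=p'(|x_k|),\qquad E_k=q_k/w_k,$$
$$\gamma_k=E_kx_k-v_k,\qquad e_k=|v_{k+1}-v_k|+|q_{k+1}-q_k| .$$
Then $0\le q_k\le1$, and (2.5) reads
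$$E_k(x_{k+1}-x_k)=-\alpha_k\gamma_k. \tag{A.1}$$
We say that an *$r$-jump* occurs at $k$ if $|x_k|>2r$ and $|x_{k+1}|\le r$.

LEMMA A.1. *Summing over all coordinates and iterations,*
$$\sum_{j,k}\big\{(v_k-u_k)^2+(v_{k+1}-v_k)^2+E_k(x_{k+1}-x_k)^2+w_k\gamma_k^2\big\}\le C\Delta .$$
*If $0<r\le1/4$ and $p'(2r)\ge1/2$, the total number of $r$-jumps is at most $9\Delta/r^3$.*

PROOF. The decrease $F(\boldsymbol\beta^{(k)})-F(\boldsymbol\beta^{(k+1)})$ is the left side of (2.6) plus the sum (2.2) evaluated at $\boldsymbol\beta^{(k+1)}$. These decreases total at most $\Delta$. The first claim follows from (2.6), the inequality
$$|v_{k+1}-v_k|\le|v_{k+1}-u_{k+1}|+|u_{k+1}-v_k|,$$
and the bound $\eta^2w_k\gamma_k^2\le E_k(x_{k+1}-x_k)^2$ given by (A.1).

For $r\le s\le2r$ we have $E(s)-E(2r)\ge\frac29(2r-s)$. An $r$-jump therefore contributes at least $\int_r^{2r}\frac29s(2r-s)\,ds\ge r^3/9$ to (2.2). □

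LEMMA A.2. *For all $k$,*
$$|\gamma_{k+1}|\le\Big(1-\frac{\eta\varepsilon}{w_{k+1}}\Big)|\gamma_k|+e_k. \tag{A.2}$$
*If $x_kx_{k+1}\ge0$ and $|\gamma_{k+1}|>e_k$, then $\gamma_k$ and $\gamma_{k+1}$ have the same sign.*

PROOF. By (A.1), $E_kx_{k+1}-v_k=(1-\alpha_k)\gamma_k$. Also
$$E_{k+1}-E_k=\frac{q_{k+1}-q_k-E_k(w_{k+1}-w_k)}{w_{k+1}} .$$
Consequently $\gamma_{k+1}$ differs by at most $e_k$ from
$$(1-\alpha_k)\gamma_k-\frac{x_{k+1}}{w_{k+1}}E_k(|x_{k+1}|-|x_k|).$$
By (A.1), the second term has absolute value at most $\alpha_k(1-\varepsilon/w_{k+1})|\gamma_k|$. If $x_kx_{k+1}\ge0$, the whole expression equals $(1-\alpha_k\varepsilon/w_{k+1})\gamma_k$, which is a nonnegative multiple of $\gamma_k$. □

LEMMA A.3. *Let $I$ be an interval of indices on which $q_i>0$ and $|\gamma_i|\ge7\tau/8$. Suppose that the sum of $e_i$ over the steps within $I$ is at most $\tau/8$. Then $I$ splits into at most two intervals, on each of which either every step satisfies $w_{i+1}/w_i\ge1+\eta\tau/2$, or every step satisfies $w_i/w_{i+1}\ge1+\eta\tau/2$.*

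PROOF. On $I$ we have $x_{i+1}=(1-\alpha_i)x_i+\alpha_iv_i/E_i$.

Suppose first that $v_i>0$ throughout $I$; the negative case is symmetric. Once $x_i$ is nonnegative it remains so. Split $I$ into the part where $x_i<0$ and the part where $x_i\ge0$. On each part, $\gamma_i$ has constant sign by Lemma A.2. By (A.1), $w_i$ is then monotone there, and
$$|w_{i+1}-w_i|=\alpha_i|\gamma_i|/E_i\ge\tfrac78\eta\tau w_i .$$
This gives the assertion.

In the remaining case $v_i$ vanishes or changes sign in $I$, so $|v_i|\le\tau/8$ throughout. Then $E_i|x_i|\ge3\tau/4$, which gives both $|v_i|/E_i\le|x_i|/6$ and $|x_i|\ge3\tau w_i/4$. Hence
$$w_{i+1}\le w_i-\tfrac56\alpha_i|x_i|\le(1-\tfrac58\eta\tau)w_i$$
at every step. □

PROOF OF PROPOSITION 3.1. Define
$$c_k=e_k^2\,I(|x_{k+1}|\le1/4)+w_k\gamma_k^2,$$
where $I(\cdot)$ is the indicator function. Suppose that $|x_{k+1}|\le1/4$. If $|x_k|\le1/2$, the Lipschitz condition gives $E_k\ge1/3$ and $(q_{k+1}-q_k)^2\le3E_k(x_{k+1}-x_k)^2$. Otherwise a $\frac14$-jump occurs, and $(q_{k+1}-q_k)^2\le1$. Lemma A.1 therefore yields
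$$\sum_{j,k}c_k\le C\Delta. \tag{A.3}$$

Put
$$\Lambda=\log(1+\tau\varepsilon^{-1/3}),\qquad m=\Big\lceil\frac{12\Lambda}{\eta\tau}\Big\rceil,\qquad T=T(\tau)=6m .$$
The ratio $\Lambda/\tau$ is decreasing in $\tau$ and is at least $\log2$. Thus $T(\tau)$ is nonincreasing and $T\le C\Lambda/\tau$. For a given coordinate, call an index $k\ge T$ *quiet at level $\tau$* if
$$\sum_{i=k-T}^kc_i\le\frac{\tau^2}{64T}.$$

*Step 1: a large score at a quiet index comes from a larger earlier score.* Let $k$ be quiet with $|\gamma_k|\ge\tau$. We first show that
$$|\gamma_i|\ge\frac{7\tau}8\quad(k-T\le i\le k),\qquad\sum_{i=k-T}^{k-1}e_i\le\frac\tau8,\qquad\sum_{i=k-T}^kw_i\le\frac1{49T}. \tag{A.4}$$
Suppose that the first inequality holds at $i+1,\ldots,k$, where $i\ge k-T$. Quietness gives $w_{i+1},\ldots,w_k\le1/49$, so the indicators in $c_i,\ldots,c_{k-1}$ equal one. The Cauchy–Schwarz inequality gives $e_i+\cdots+e_{k-1}\le\tau/8$, and (A.2) then gives $|\gamma_i|\ge7\tau/8$. Backward induction proves the first two statements in (A.4). The third follows from the first and quietness.

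We claim that
$$|\gamma_{k-T}|>|\gamma_k|+5\tau. \tag{A.5}$$
Suppose not, and let $J=\{k-T+1,\ldots,k\}$. Summing (A.2) gives
$$\frac{7\tau}8\,\eta\varepsilon\sum_{i\in J}\frac1{w_i}\le5\tau+\frac\tau8 .$$
Together with (A.4), this implies
$$\Big(\sum_{i\in J}w_i\Big)\Big(\sum_{i\in J}\frac1{w_i}\Big)\le\frac1{49\eta\varepsilon m}. \tag{A.6}$$

Since $q_i\ge1-w_i>0$ on $J$, Lemma A.3 applies. One of its pieces contains $3m$ consecutive indices. Pairing each of the first $m$ of these with each of the last $m$ shows that the left side of (A.6) is at least
$$m^2(1+\eta\tau/2)^m\ge m^2e^{\eta\tau m/4}\ge m^2e^{3\Lambda}.$$
Hence $\eta\varepsilon m^3e^{3\Lambda}<1$. But $\Lambda e^\Lambda\ge e^\Lambda-1=\tau\varepsilon^{-1/3}$, so
$$\eta\varepsilon m^3e^{3\Lambda}\ge\varepsilon(\Lambda e^\Lambda/\tau)^3\ge1 .$$
This contradiction proves (A.5).

Because $|E_ix_i|\le1$, (A.4) also gives $|\gamma_{k-T}-\gamma_k|\le2+\tau/8$. This is incompatible with (A.5) when $\tau>1/2$. At such a level, no quiet index can have $|\gamma_k|\ge\tau$.

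*Step 2: counting.* Let $\tau_l=2^l\tau$ for $0\le l\le l_*$, where $1/2<\tau_{l_*}\le1$, and let $T_l=T(\tau_l)\le T$. Suppose that $k\ge(l_*+1)T$ and $|\gamma_k|\ge\tau$. Put $k_0=k$ and $k_{l+1}=k_l-T_l$.

If every $k_l$ with $l\le l_*$ were quiet at level $\tau_l$, then (A.5) would give $|\gamma_{k_l}|\ge\tau_l$ successively. This is impossible for $l=l_*$. So some $k_l$ is not quiet at level $\tau_l$. For fixed $l$, the map $k\mapsto k_l$ is one-to-one.

Each $c_i$ belongs to at most $T_l+1$ of the sums defining quietness at level $\tau_l$. By (A.3), the number of nonquiet indices at that level, summed over coordinates, is at most $CT_l^2\Delta/\tau_l^2$. Since $l_*+1\le1/\tau$, the number of $k$ at which some coordinate has $|\gamma_k|\ge\tau$ is at most
$$\frac T\tau+\sum_{l\ge0}\frac{CT^2\Delta}{4^l\tau^2}\le C(1+\Delta)\Psi(\tau,\varepsilon).$$

Finally, $g_j(\boldsymbol\beta^{(k)})=\gamma_k+(v_k-u_k)$. By Lemma A.1, at most $C\Delta/\tau^2$ pairs $(j,k)$ have $|v_k-u_k|\ge\tau/2$. Apply the preceding count with $\tau/2$ in place of $\tau$. The result follows because $\Psi(\tau/2,\varepsilon)\le16\Psi(\tau,\varepsilon)$ and $\Psi(\tau,\varepsilon)\ge\tau^{-2}\log^22$. □

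PROOF OF PROPOSITION 3.2. Here constants may also depend on $p$ and $\tau$. Since $p'$ is right continuous, we may choose $0<r\le1/4$ with $p'(2r)\ge1-\tau/64$. Let $m$ be the least integer with $(1+\eta\tau/2)^m\ge2/\varepsilon$, and put $T=2m\le C\log(2/\varepsilon)$.

By Lemma A.1, all but at most $T+CT^2\Delta$ indices $k$ satisfy $k\ge T$ and have the following three properties in every coordinate on $[k-T,k]$: there is no $r$-jump; each $w_i\gamma_i^2$ is at most $r\tau^2/2$; and $\sum(v_{i+1}-v_i)^2\le\tau^2/(256T)$. The last property bounds the total variation of $v_i$ by $\tau/16$.

Suppose that $|\gamma_k|\ge\tau$ at such an index. We show by backward induction that the hypotheses of Lemma A.3 hold on $[i,k]$ for every $i\ge k-T$. Within this range, $|\gamma_l|\ge7\tau/8$ implies $w_l\le r$ and hence $q_l>0$. This settles the case $i=k$.

Assume the hypotheses on $[i+1,k]$. Then $|x_l|\le r$ there, and $|x_i|\le2r$ because there is no jump. Thus $q_l\in[1-\tau/64,1]$ on $[i,k]$. By Lemma A.3, $q_l$ is monotone on each of at most two pieces of $[i+1,k]$, so its total variation on $[i,k]$ is at most $4\tau/64$. Hence $e_i+\cdots+e_{k-1}\le\tau/8$, and (A.2) gives $|\gamma_i|\ge7\tau/8$. This completes the induction.

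One piece of $[k-T,k]$ has at least $m+1$ indices, so two of the $w_i$ have ratio at least $2/\varepsilon$. This contradicts $\varepsilon\le w_i\le r$. Therefore at most $T+CT^2\Delta$ indices have $|\gamma_k|\ge\tau$ in some coordinate. We pass from $\gamma_k$ to $\mathbf g$ as in the preceding proof. □

PROOF OF PROPOSITION 3.3. We use the following theorem of Taylor, Hendrickx and Glineur [16]. Given finitely many triples $(\mathbf x_i,\boldsymbol\xi_i,f_i)$, there is a convex function with $L$-Lipschitz gradient having value $f_i$ and gradient $\boldsymbol\xi_i$ at each $\mathbf x_i$ if and only if
$$D_{ij}\equiv f_i-f_j-\boldsymbol\xi_j^T(\mathbf x_i-\mathbf x_j)\ge\frac{\|\boldsymbol\xi_i-\boldsymbol\xi_j\|^2}{2L}\qquad\text{for all }i,j. \tag{A.7}$$
In particular, suppose that for some $\sigma,B>0$,
$$D_{ij}\ge\sigma\|\mathbf x_i-\mathbf x_j\|^2,\qquad\|\boldsymbol\xi_i-\boldsymbol\xi_j\|\le B\|\mathbf x_i-\mathbf x_j\|\qquad\text{for all }i,j. \tag{A.8}$$
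After subtracting the values and gradients of $\sigma\|\mathbf x\|^2/2$, the data satisfy (A.7) with $L=(B+\sigma)^2/\sigma$. Adding the quadratic back gives a $\sigma$-strongly convex interpolant with $(L+\sigma)$-Lipschitz gradient. We shall prescribe the iterates and verify (A.8).

Dividing the objective and $\tau$ by $\lambda$ changes $\Psi$ by a factor bounded above and below in terms of $\lambda$, so we assume $\lambda=1$. Fix $b<b_0<b_1<a$. Constants implied by $O(\cdot)$ depend only on $p$. Let $M$ be a sufficiently large integer, depending only on $p$, and suppose that $16(\tau+\varepsilon^{1/3})\le M^{-2}$. Put
$$A=\tfrac12\log(1+\tau\varepsilon^{-1/3}),\qquad\omega=8\tau/A,\qquad\nu=M\tau\omega .$$
The inequality $\log(1+t)\ge t/(1+t)$ gives $\omega\le M^{-2}$, and hence $\nu\le M^{-3}$. The inequality $2Ae^A\le e^{2A}-1=\tau\varepsilon^{-1/3}$ gives
$$\varepsilon e^{2A}\le\omega^3. \tag{A.9}$$
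Let $P_l=2^lM$ for $l\ge0$, and let $K$ be the largest $P_l$ with $M^3\nu^2P_l\le1$. Then
$$K\ge\frac1{2M^3\nu^2}=\frac{\Psi(\tau,\varepsilon)}{512M^5}. \tag{A.10}$$

*Step 1: eighteen slowly moving coefficients.* For real $t$ and $r=0,\ldots,7$, define
$$Y_r(t)=\nu\sqrt M\sum_{l\equiv r\ (\mathrm{mod}\ 8),\ P_l\le K}\sqrt{P_l}\,e^{\mathrm it/P_l}.$$
Identify $\mathbb C^9$ with $R^{18}$, write $\mathbf 1$ for a real vector of ones, and let
$$\mathbf y(t)=b_0\mathbf 1+\big(M\tau e^{\mathrm i\omega t},Y_0(t),\ldots,Y_7(t)\big).$$
Summing geometric series gives
$$\mathbf y=b_0\mathbf 1+O(1/M),\qquad\mathbf y'=O(\nu),\qquad\mathbf y''=O(\nu/M). \tag{A.11}$$

For $s,t\in[0,K]$ write $\theta=|s-t|$ and $\rho=\|\mathbf y(s)-\mathbf y(t)\|$. We claim that
$$\rho\ge M\tau|e^{\mathrm i\omega s}-e^{\mathrm i\omega t}|,\qquad\rho^2\ge\tfrac18\nu^2\min(\theta^2,M\theta). \tag{A.12}$$
The first inequality is immediate. For the second, let $l$ be least with $P_l\ge\theta$, and consider the increment of the sum containing the $l$th term, without its factor $\nu\sqrt M$. That term contributes
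$$2\sqrt{P_l}\sin\{\theta/(2P_l)\}\ge0.9\,\theta/\sqrt{P_l}$$
in modulus. The later terms contribute at most $\theta/(15\sqrt{P_l})$ in total. Earlier terms exist only if $l\ge8$. In that case $P_l<2\theta$, and they contribute at most $2\sqrt{P_l}/15\le4\theta/(15\sqrt{P_l})$. Thus $\rho\ge\nu\sqrt M\,\theta/(2\sqrt{P_l})$. Since $P_l\le\max(M,2\theta)$, (A.12) follows.

*Step 2: four small oscillating coefficients.* For $j=1,\ldots,4$, put
$$w_j(t)=\frac\varepsilon\omega\exp\{A+A\cos(\omega t+j\pi/2)\},\qquad z_j(t)=w_j(t)-\varepsilon .$$
By (A.9), $\varepsilon/\omega\le w_j\le\omega^2$, so $z_j>0$. Furthermore,
$$|(\log w_j)'|\le8\tau,\qquad|(\log w_j)''|\le8\tau\omega,\qquad|z_j'|\le8\tau\omega^2. \tag{A.13}$$
Let $\mathbf x(t)=(\mathbf y(t),\mathbf z(t))\in R^{22}$. Define the intended gradients and function values by
$$\xi_i(t)=-E\{x_i(t-1)\}\,x_i(t),\qquad\varphi(t)=\int_0^t\boldsymbol\xi(r)^T\mathbf x'(r)\,dr .$$
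The corresponding quantity in (A.7) is
$$D(s,t)=\int_t^s\{\boldsymbol\xi(r)-\boldsymbol\xi(t)\}^T\mathbf x'(r)\,dr .$$

*Step 3: the interpolation conditions along the curve.* For large $M$, each $y_i$ lies in a fixed compact subinterval of $(b,a)$. There (3.3) shows that $E'$ and $E''$ are bounded uniformly in $\varepsilon$, and that $h''=-\mu+O(\varepsilon)$. In these coordinates $\xi_i=-h'(y_i)+\Gamma_i$, where
$$\Gamma_i(t)=y_i(t)\int_{t-1}^tE'\{y_i(r)\}y_i'(r)\,dr .$$
By (A.11), $\Gamma_i=O(\nu)$ and $\Gamma_i'=O(\nu/M)$. Hence, using (A.12),
$$\Gamma_i(s)-\Gamma_i(t)=O\{\nu\min(\theta/M,1)\}=O(\rho/M).$$
The terms $\Gamma_i$ contribute $O\{\nu^2\theta\min(\theta/M,1)\}=O(\rho^2/M)$ to $D(s,t)$. The terms $-h'(y_i)$ contribute exactly
$$-\sum_i\big[h\{y_i(s)\}-h\{y_i(t)\}-h'\{y_i(t)\}\{y_i(s)-y_i(t)\}\big]=\{\mu/2+O(\varepsilon)\}\rho^2 .$$

In the last four coordinates,
$$\xi_{18+j}(t)=-p'\{z_j(t-1)\}\Big\{\frac{w_j(t)}{w_j(t-1)}-\frac\varepsilon{w_j(t-1)}\Big\}. \tag{A.14}$$
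By (A.13), the bound $\varepsilon/w_j\le\omega$ and the Lipschitz property of $p'$, both this function and $z_j$ have Lipschitz constant $O(\tau\omega)$. Both have period $2\pi/\omega$. Their increments between $t$ and $s$ are therefore
$$O(\tau|e^{\mathrm i\omega s}-e^{\mathrm i\omega t}|)=O(\rho/M).$$
The contribution of these coordinates to $D(s,t)$ is
$$O\{\tau\min(\omega\theta,1)\cdot\tau\omega^2\theta\}=O\{\nu^2\theta\min(\theta/M,1)\}=O(\rho^2/M).$$

Altogether,
$$D(s,t)=\{\mu/2+O(1/M)\}\rho^2,\qquad\|\boldsymbol\xi(s)-\boldsymbol\xi(t)\|=O(\rho),$$
and $\rho\le\|\mathbf x(s)-\mathbf x(t)\|=O(\rho)$. For large $M$, (A.8) thus holds along the curve with constants depending only on $p$. We also obtain, for $0\le t\le K$,
$$\varphi(t)=D(t,0)+\boldsymbol\xi(0)^T\{\mathbf x(t)-\mathbf x(0)\}=O(1/M).$$

*Step 4: starting at the maximum likelihood estimate.* We add one coordinate and one initial point. Put
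$$\kappa=18b_0(b_1-b_0)p'(b_1)/b_1,\qquad\delta=\min(\kappa/4,b_1).$$
Choose $b_2\in(b_1,a)$ so close to $a$ that $\zeta=ap'(b_2)/b_2>0$ satisfies $\zeta(a-b_2)\le\delta$. Let $b_3=a+2\delta/\zeta$. Prescribe the following three groups of data.

| Group | Point | Gradient | Value |
|---|---|---|---|
| 0 | $\boldsymbol\beta^{(0)}=(b_1\mathbf 1,b_2)$ | $\mathbf 0$ | $-\delta$ |
| 1 | $\boldsymbol\beta^{(1)}=(\mathbf x(0),a)$ | $-\mathbf E_0\boldsymbol\beta^{(1)}$ | $\delta$ |
| 2 | $\boldsymbol\beta^{(k+1)}=(\mathbf x(k),b_3)$, $1\le k\le K$ | $(\boldsymbol\xi(k),0)$ | $\varphi(k)$ |

Step 3 verifies (A.8) within group 2. To compare different groups, write vectors in blocks of sizes $18$, $4$ and $1$, and ignore errors $O(1/M)$. Group 1 then has point $(b_0\mathbf 1,\mathbf 0,a)$ and gradient $(-b_0b_1^{-1}p'(b_1)\mathbf 1,\mathbf 0,-\zeta)$. Every member of group 2 has point $(b_0\mathbf 1,\mathbf 0,b_3)$, gradient $(-p'(b_0)\mathbf 1,-\mathbf 1,0)$ and value $0$. Indexing by groups, we find, up to $O(1/M)$,
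$$D_{10}=2\delta,\qquad D_{20}=D_{12}=\delta,\qquad D_{21}=-\delta+\zeta(b_3-a)=\delta,$$
$$D_{01}=-2\delta+\kappa-\zeta(a-b_2)\ge\delta,\qquad D_{02}=-\delta+18p'(b_0)(b_1-b_0)+4b_1\ge\delta .$$
For large $M$, all the actual quantities are at least $\delta/2$. The points and gradients are bounded, and the groups are separated, by constants depending only on $p$. Hence (A.8) holds for all the data with such constants. Fix $M$, and let $f$ be the resulting strongly convex interpolant.

Its minimizer is $\boldsymbol\beta^{(0)}$, and (2.1) gives $\Delta\le23p(a)$. This proves (a). Since $E(a)=E(b_3)=0$, the prescribed gradients satisfy
$$\nabla f(\boldsymbol\beta^{(k+1)})+\mathbf E_k\boldsymbol\beta^{(k+1)}=\mathbf 0\qquad(0\le k\le K).$$
Each $S_k$ is strictly convex, so the prescribed points are exactly the iterates of the MM algorithm.

*Step 5: the stopping rule fails.* We have $g_1(\boldsymbol\beta^{(0)})=b_1E(b_1)$ and $g_{23}(\boldsymbol\beta^{(1)})=-aE(b_2)$. Both exceed $\tau$ in absolute value when $c$ is small.

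For $1\le k\le K$, let $R_j=w_j(k)/w_j(k-1)$. Then
$$\log R_j=-2A\sin(\omega/2)\,\sin\{\omega(k-\tfrac12)+j\pi/2\}.$$
For at least one of the four values of $j$, this is at least $\sqrt2A\sin(\omega/2)\ge5\tau$. For that $j$, monotonicity of $p'$ gives $E\{z_j(k-1)\}\ge R_jE\{z_j(k)\}$. Also $z_jE(z_j)=1-O(\omega)\ge1/2$. Therefore
$$|g_{18+j}(\boldsymbol\beta^{(k+1)})|=z_j(k)\big[E\{z_j(k-1)\}-E\{z_j(k)\}\big]\ge\tfrac12(R_j-1)\ge\tau .$$
Together with (A.10), this proves (b).

Finally, if $\varepsilon\le e^{-48}\tau^3$, then $A\ge8$ and $\omega\le\tau$. For the same $j$ and small $\tau$, (A.14) gives
$$u_{18+j}(\boldsymbol\beta^{(k+1)})\ge\{1-O(\tau^2)\}(1+5\tau-\omega)\ge1+\tau .$$
This proves (c). □

## REFERENCES

[1] Assouad, P. (1983). Plongements lipschitziens dans $R^n$. *Bull. Soc. Math. France* **111** 429–448.

[2] Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **137** 91–129.

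[3] Beck, A. (2015). On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* **25** 185–209.

[4] Bolte, J. and Pauwels, E. (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* **41** 442–465.

[5] Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **20** 2833–2852.

[6] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* **63** 1–38.

[7] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

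[8] Hunter, D. R. and Li, R. (2005). Variable selection using MM algorithms. *Ann. Statist.* **33** 1617–1642.

[9] Kümmerle, C., Masak, T. and Stöger, D. (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.

[10] Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Adv. Neural Inf. Process. Syst.* **34**.

[11] Lange, K., Won, J.-H., Landeros, A. and Zhou, H. (2021). Nonconvex optimization via MM algorithms: Convergence theory. arXiv:2106.02805.

[12] Mairal, J. (2013). Optimization with first-order surrogate functions. *Proc. 30th International Conference on Machine Learning*. arXiv:1305.3120.

[13] Ochs, P., Dosovitskiy, A., Brox, T. and Pock, T. (2015). On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM J. Imaging Sci.* **8** 331–372.

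[14] Schifano, E. D., Strawderman, R. L. and Wells, M. T. (2010). Majorization-minimization algorithms for nonsmoothly penalized objective functions. *Electron. J. Stat.* **4** 1258–1299.

[15] Straszak, D. and Vishnoi, N. K. (2016). IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712.

[16] Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** 307–345.

[17] Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1** 514–517.

[18] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

[19] Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36** 1509–1533.
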